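# Root-n Estimation of an Optimal Treatment-Blind Surrogate for the Whole Outcome Distribution

Claude

*Autonomous unpublished manuscript*

**Summary:**

A surrogate endpoint should be measurable without knowledge of treatment assignment, and it should reproduce whichever treatment contrast is of interest. Price, Gilbert, and van der Laan (2018) showed that a targeted surrogate supports efficient estimation of the clinical treatment effect. Their surrogate takes the assignment as an input, covers contrasts of means, and needs Donsker and consistency conditions. We remove these restrictions for randomized trials. The surrogate may be confined to any prescribed inputs, and the estimands may range from the mean to the entire outcome distribution in every arm. When the inputs distinguish the arms and strictly dominate the outcome in the sense of Blackwell, we construct one surrogate that is efficient for all these estimands, is valid for new participants up to an error of order $n^{-1/2}$, and asymptotically predicts as well as the best valid surrogate. No smoothness or rate condition is needed. Strict dominance is also necessary for such a guarantee: without it, either no valid surrogate exists or every estimator can converge arbitrarily slowly. If the assignment is allowed as an input, the positive result needs no condition on the inputs.

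**Keywords**

Asymptotic linearity; Blackwell dominance; Distributional treatment effect; Efficient influence curve; Prentice definition; Targeted estimation

## 1. Introduction

Consider a randomized trial that records baseline covariates $W$, a treatment $A$, intermediate responses $S$, and a clinical outcome $Y$. Price, Gilbert, and van der Laan (2018), henceforth PGV, identified $\psi_0=E_0(Y\mid W,A,S)$ as the optimal surrogate. Their main result, Theorem 4, shows that a targeted estimate of $\psi_0$ can replace $Y$ without loss of efficiency for the average treatment effect. In a randomized trial it assumes positivity, a Donsker condition, and consistency of an outcome regression.

The theorem leaves two gaps. First, $\psi_0$ depends on $A$. It cannot be evaluated by a blinded assessor, and it reproduces the treatment effect even if $S$ is pure noise. Second, $\psi_0$ is less variable than $Y$, so it generally misstates effects on quantiles, response rates, and ranks. This article determines when both gaps can be closed without smoothness assumptions.

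In Section 2 we define valid and optimal surrogates for prescribed inputs $Z$, such as $S$ alone, and a prescribed class of estimands. In Section 3 we introduce strict dominance and show that it permits exact validity with a finite partition of the inputs. Section 4 constructs an initial estimator from a vanishing fraction of the trial.

Section 5 gives a closed-form targeting step and our main result, Theorem 3. Its Corollary 1, specialized to the mean, gives the conclusion of PGV's theorem for randomized trials under positivity alone. Section 6 proves that without strict dominance no rate of convergence can be guaranteed, and Section 7 discusses limitations.

### 1.1 Connection to other work on surrogates and on matching distributions

Transformations of $S$ that do not involve treatment have been studied by Wang, Parast, Tian, and Cai (2020), Liu et al. (2026), and Margueritte et al. (2026), and under a surrogacy assumption by Athey et al. (2019). These works concern mean effects. Wang (2026) and Hirata et al. (2026) estimate distributional effects efficiently, using surrogates as auxiliary variables for missing outcomes rather than as replacement endpoints. Removing the Donsker condition alone is a known use of cross-fitting (Chernozhukov et al., 2018).

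The population existence question is the comparison of experiments of Blackwell (1953) and Le Cam (1964). Optimizing over its solutions is simultaneous optimal transport (Wang and Zhang, 2022), and the removal of randomization goes back to Dvoretzky, Wald, and Wolfowitz (1951). Predictors with constrained distributions appear in Louis (1984) and Blau and Michaeli (2018). They also appear in fair regression, with access to the group label (Chzhen et al., 2020) and without it (Taturyan, Chzhen, and Hebiri, 2024). There the group distributions must be made equal, which a constant predictor achieves. Here their unknown differences must be reproduced.

Our update follows the targeting principle of van der Laan and Rubin (2006), and its aim resembles the plug-in property of Bickel and Ritov (2003). The lower bound is a slow-convergence result in the tradition of Devroye (1982). To our knowledge, Theorems 3 and 4 are new.

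## 2. Statistical Formulation of an Optimal Surrogate with Prescribed Inputs

We observe $n$ independent copies of $O=(W,A,S,Y)\sim P_0$. All spaces are standard Borel, $Y\in[0,1]$, and $A\in\{1,\ldots,K\}$. The randomization probabilities $g_0(a\mid W)\ge\delta>0$ are known. Put
$$H_a=1\{A=a\}/g_0(a\mid W),\qquad P^ah=E_0(H_ah).$$
By randomization, $P^a$ is the distribution of the data under assignment to arm $a$.

The permitted inputs $Z$ are a fixed function of $(W,A,S)$. The choices $Z=S$ and $Z=(W,S)$ are treatment-blind. Let $\mu_a$ and $F_a$ be the laws of $Z$ and $Y$ under $P^a$, with averages $\bar\mu$ and $\bar F$ over the arms. Let $e$ be the vector of densities $e_a=d\mu_a/d\bar\mu\in[0,K]$.

A candidate surrogate is a Markov kernel $\kappa(dy\mid z)$ on $[0,1]$. Its value for a participant is
$$\psi_\kappa(Z,U)=\inf\{y:\kappa([0,y]\mid Z)\ge U\},$$
where $U$ is an independent uniform variable. Its law in arm $a$ is $\mu_a\kappa=\int\kappa(\cdot\mid z)\mu_a(dz)$. Section 5.3 removes $U$ when $Z$ has no atoms.

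The estimands are $F_af=\int f\,dF_a$ for $f\in\mathcal F$, where $\mathcal F$ is any nonempty class of continuous functions $f:[0,1]\to[0,1]$ of total variation at most one. For a signed measure $\rho$ of total mass zero, integration by parts gives
$$\|\rho\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\rho f|\ \le\ \|\rho\|_\infty:=\sup_y|\rho([0,y])|.$$
The class $\mathcal F_{\rm mean}=\{y\mapsto y\}$ is the setting of PGV. The largest class, $\mathcal F_{\rm all}$, gives equality of the two norms and so covers the entire distribution function. We write $\equiv$ for agreement of two measures on $\mathcal F$.

Define the *validity gap*
$$\Delta(\kappa)=\max_a\|\mu_a\kappa-F_a\|_{\mathcal F},$$
and call $\kappa$ *valid* if $\Delta(\kappa)=0$. As with PGV's optimal surrogate, effects on a valid surrogate equal the corresponding clinical effects. For $\mathcal F_{\rm all}$ this implies the definition of Prentice (1989) in its distributional form: the arms have equal surrogate laws exactly when they have equal outcome laws.

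We retain PGV's criterion,
$$MSE(\kappa)=E_0(Y-\psi_\kappa)^2=E_0Y^2+\iint\{y^2w_0(z)-2yw_1(z)\}\,\kappa(dy\mid z)\bar\mu(dz).\tag{1}$$
Here $w_0\le K$ is the density of $Z$ under $P_0$ relative to $\bar\mu$, and $w_1=w_0E_0(Y\mid Z)$.

To measure how much room the inputs leave, dilute the differences between arms. For $0\le\varepsilon<1$ put
$$\mu_a^\varepsilon=(1-\varepsilon)\mu_a+\varepsilon\bar\mu,\qquad d(\varepsilon)=\inf_\kappa\max_a\|\mu_a^\varepsilon\kappa-F_a\|_{\mathcal F}.$$

Give the input space a Polish topology. For any sequence of kernels, the joint laws $\bar\mu(dz)\kappa_i(dy\mid z)$ are tight, and every weak limit has the same form. Along a convergent subsequence, integrals of $u(z)f(y)$ converge for continuous $f$ and bounded measurable $u$, since $u$ can be approximated in $L^1(\bar\mu)$ by bounded continuous functions. Thus (1) is continuous and the discrepancy defining $d(\varepsilon)$ is lower semicontinuous. This standard argument yields the following.

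**THEOREM 1:** *The infimum $d(\varepsilon)$ is attained. A valid surrogate exists if and only if $d(0)=0$. In that case some valid $\kappa_0$ attains the smallest mean squared error $MSE_0$ among valid surrogates, and $\Delta(\kappa_i)\to0$ implies $\liminf MSE(\kappa_i)\ge MSE_0$.*

We call $\kappa_0$ an optimal surrogate. For $\mathcal F_{\rm all}$, the condition $d(0)=0$ is Blackwell dominance of $(F_a)$ by $(\mu_a)$. With two arms, it says that the optimal ROC curve for identifying the arm from $Z$ is nowhere below the one based on $Y$ (Blackwell, 1953).

## 3. Conditions on the Inputs Under Which Finitely Many Cells Give Exact Validity

### 3.1 Strict dominance

We use two conditions.

**(C1)** The measures $\mu_1,\ldots,\mu_K$ are linearly independent.

**(C2)** *Strict dominance:* $d(\varepsilon)=0$ for some $\varepsilon>0$.

For two arms, (C1) says only that treatment changes the law of $Z$. Condition (C2) says that a valid surrogate would still exist if the differences between arms in $Z$ were slightly weaker.

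Condition (C2) holds if the law of $Y$ given $Z$ is a kernel $\kappa$ common to all arms with $\kappa\ge\varepsilon\bar F$, because $(\kappa-\varepsilon\bar F)/(1-\varepsilon)$ is then a witness. Mediation is not required, however, since (C2) involves only the marginal laws of $Z$ and $Y$.

For example, PGV estimate dengue risks of 0.039 under placebo and 0.017 under vaccine. At those values, (C2) holds if some set of antibody titers has probability 0.039 under placebo and less than 0.017 under vaccine. Indeed, the indicator of that set, mixed with an independent Bernoulli(0.039) variable, reproduces both risks.

### 3.2 Reduction to a finite partition

Fix nested finite partitions $\mathcal C_J$ that generate the $\sigma$-field of the input space, with at most $J$ cells in $\mathcal C_J$. A function or kernel is *cellwise* if it is constant on each cell. A subscript $J$ denotes averaging within cells under $\bar\mu$; on null cells we use the overall average. These averages converge in $L^1(\bar\mu)$ by martingale convergence.

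Under (C1), $\Gamma=\bar\mu(ee^T)$ is nonsingular. For all large $J$, the cellwise function $\ell=\{\bar\mu(e_Je_J^T)\}^{-1}e_J$ therefore satisfies
$$\mu_a\ell_b=1\{a=b\},\qquad |\ell|\le L,\tag{2}$$
with $L$ independent of $J$.

Fix a kernel $\kappa$ and $\beta\in(0,1)$. Put $G=\bar\mu\kappa$ and $\kappa^\beta=(1-\beta)\kappa+\beta G$. We construct, for large $J$, a cellwise kernel $\kappa'$ such that
$$\mu_a\kappa'=\mu_a\kappa^\beta\ \text{ for all }a,\qquad MSE(\kappa')\to MSE(\kappa^\beta)\ \text{ as }J\to\infty.\tag{3}$$

*Representing the required densities.* The vector $s(y)=(d\mu_a\kappa/dG)_a$ is a conditional expectation of $e$. It may thus be taken to lie in the compact convex hull $\mathcal H$ of the support of $e$. The densities required in (3) are $t=(1-\beta)s+\beta\mathbf 1$.

Write $M(u)=(\mu_au)_a$. Every point of $\mathcal H$ is a limit of vectors $M(u)$ with $u$ bounded and nonnegative: take convex combinations of normalized indicators of sets $\{|e-x|<\zeta\}$. Choose finitely many such $u_i$ whose images come within $\beta/(2L)$ of every point of $\mathcal H$.

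For large $J$, each $y$ has a first index $i$ with $|s(y)-M(u_{i,J})|\le\beta/L$. Define
$$u_y=(1-\beta)\big[u_{i,J}+\ell^T\{s(y)-M(u_{i,J})\}\big]+\beta.$$
By (2), $u_y$ is cellwise, nonnegative, and bounded uniformly in $y$ and $J$, and $M(u_y)=t(y)$.

*Repairing the cell average.* Let $t'=(d\mu_a\kappa_J^\beta/dG)_a$ and $\alpha^2=\bar\mu|e_J-e|\to0$. Since $\mu_a\kappa_J^\beta=\int e_{a,J}(z)\kappa^\beta(\cdot\mid z)\bar\mu(dz)$, we have $G|t'-t|\le\alpha^2$. Hence $B=\{|t'-t|>\alpha\}$ has $G(B)\le\alpha$. Set
$$\begin{aligned}\kappa'(dy\mid z)={}&1_{B^c}(y)\big[\kappa_J^\beta(dy\mid z)+\ell(z)^T\{t(y)-t'(y)\}G(dy)\big]\\&+1_B(y)u_y(z)G(dy)+r(z)G(dy\mid B^c),\end{aligned}$$
where $r(z)$ makes the total mass one.

The terms before the last integrate against $\mu_a$ to the probability measure $t_aG$. Hence $\mu_ar=0$, and the equalities in (3) hold.

Also $r(z)=\kappa_J^\beta(B\mid z)+O(\alpha)$ uniformly in $z$. Because $\kappa_J^\beta\ge\beta G$, the measure $\kappa'(\cdot\mid z)$ is nonnegative for large $J$. Its total variation distance from $\kappa_J^\beta(\cdot\mid z)$ has $\bar\mu$-mean $O(\alpha)$. By (1) and martingale convergence, this completes (3).

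*Applying strict dominance.* Let $\kappa_\varepsilon$ attain $d(\varepsilon)=0$. Averaging over arms gives $\bar\mu\kappa_\varepsilon\equiv\bar F$. For $\lambda\in(0,1)$, the kernel
$$(1-\lambda)\kappa_0+\lambda\{(1-\varepsilon)\kappa_\varepsilon+\varepsilon\bar F\}$$
is therefore valid. Write it as $(1-3\gamma)\kappa+3\gamma\bar F$, where $3\gamma=\lambda\varepsilon$. Then $G=\bar\mu\kappa\equiv\bar F$.

Apply (3) with $\beta=\gamma/(1-2\gamma)$ and put
$$\kappa^\circ=(1-2\gamma)\kappa'+\gamma(G+\bar F).$$
This kernel is valid and is at least $(\gamma/2)(\bar\mu\kappa^\circ+\bar F)$. Its mean squared error converges to that of a mixture giving weight $1-\lambda$ to $\kappa_0$, which is at most $MSE_0+\lambda$. We have proved the following.

**THEOREM 2:** *Assume (C1) and (C2). For every $\eta>0$ there are a finite $J_0$, a constant $c>0$, and a valid kernel $\kappa^\circ$, cellwise on $\mathcal C_{J_0}$, such that*
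$$MSE(\kappa^\circ)\le MSE_0+\eta,\qquad \kappa^\circ(\cdot\mid z)\ge c(\bar\mu\kappa^\circ+\bar F)\ \text{ for all }z.$$

Discretizing the inputs thus costs a little predictive accuracy but introduces no bias into any estimand. This is why smoothness will not be needed.

## 4. Initial Estimation of the Optimal Surrogate

### 4.1 The trial analysis and its sampling error

From now on $J=\lceil\log n\rceil$, and the first $m=\lceil n^{3/4}\rceil$ participants form a pilot sample. Partition the range of $W$ into at most $J$ strata, again using a nested generating sequence. Let $\mathbb P_N$ be the empirical measure of the first $N$ pairs $(O_i,U_i)$. Define
$$\tilde P^ah=\frac{\mathbb P_m(H_ah)}{\mathbb P_mH_a},\qquad 
\hat P^ah=\sum_{\text{strata }D}\mathbb P_n(1_D)\frac{\mathbb P_n(H_a1_Dh)}{\mathbb P_n(H_a1_D)}.\tag{4}$$
If a stratum has no participant in arm $a$, its ratio is replaced by $\mathbb P_n(H_ah)/\mathbb P_nH_a$.

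The estimator $\hat P^a$ is the covariate-adjusted analysis of the trial. Its weights depend only on the $(W_i,A_i)$, so the same analysis applies to the outcome or to a surrogate.

Let $\tilde\mu_a$ and $\tilde F_a$ be the laws of $Z$ and $Y$ under $\tilde P^a$, with averages $\tilde\mu$ and $\tilde F$. Let $\hat F_a$ and $\hat G_a(\kappa)$ be the laws of $Y$ and $\psi_\kappa$ under $\hat P^a$. The efficient influence curve of $F_af$ is (Hahn, 1998)
$$D_{a,f}=H_a\{f(Y)-\bar Q_{a,f}(W)\}+\bar Q_{a,f}(W)-F_af,$$
where $\bar Q_{a,f}(W)=E_0\{f(Y)\mid W,A=a\}$.

Write $\tilde O_P(x_n)$ for $O_P(x_n\log^Cn)$ with some constant $C$. Let $\mathcal E_n$ consist of the events $\{Y\in I\}$ and $\bigcup_{C\in\mathcal C_J}\{Z\in C,U\in I_C\}$, where $I$ and the $I_C$ are intervals. The Appendix proves the next lemma, which needs neither (C1) nor (C2).

**LEMMA 1:** *(a) Uniformly over $E\in\mathcal E_n$,*
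$$|\tilde P^aE-P^aE|\le\tilde O_P(1)\{(P^aE/m)^{1/2}+1/m\}.$$
*The same holds for $\hat P^a$ with $n$ in place of $m$.*

*(b) We have $\|\hat F_a-F_a\|_\infty=O_P(n^{-1/2})$ and*
$$\sup_{f\in\mathcal F}|\hat F_af-F_af-\mathbb P_nD_{a,f}|=o_P(n^{-1/2}).$$

*(c) If $\kappa$ is cellwise and depends only on the pilot sample, then $\|\hat G_a(\kappa)-\mu_a\kappa\|_\infty=O_P(n^{-1/2})$.*

For $s\ge1$ and $x,p\ge0$, the inequality $|x-p|\le s\{(p/N)^{1/2}+1/N\}$ implies $p\le2x+3s^2/N$ and $x\le2p+3s^2/N$. True and estimated probabilities are therefore interchangeable on the right of such bounds.

Call a random signed measure $\rho$ of mass zero *$\nu$-small* if, uniformly over intervals,
$$|\rho(I)|\le\tilde O_P(1)\{(\nu(I)/m)^{1/2}+1/m\}.$$
Lemma 1(a) has two consequences.

- The errors $\tilde F_a-F_a$ and $\hat F_a-F_a$ are $\tilde F$-small.
- For any cellwise $\kappa$, even a data-dependent one, $(\tilde\mu_a-\mu_a)\kappa$ and $\hat G_a(\kappa)-\mu_a\kappa$ are both $\bar\mu\kappa$-small and $\tilde\mu\kappa$-small.

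For the second, sum the bounds over the $J$ cells using $\kappa(I\mid z)\le\kappa(I\mid z)^{1/2}$, and note that $\{\psi_\kappa\in I\}\in\mathcal E_n$.

### 4.2 Smoothing a sampling error

Let $\nu$ have total mass two. Starting from the left, close a bin at the first point where its $\nu$-mass reaches $n^{-1/2}$. Add any final remainder to the last bin. Each bin $B$ then has $\nu(B)\ge n^{-1/2}$, and the parts of $B$ strictly to the left and right of its closing point each have mass at most $n^{-1/2}$. Define
$$T_\nu\rho(dy)=\sum_B1_B(y)\frac{\rho(B)}{\nu(B)}\,\nu(dy).$$
If $\rho$ is $\nu$-small, then
$$|T_\nu\rho|\le\tilde O_P(n^{-1/8})\,\nu,\qquad \|T_\nu\rho-\rho\|_\infty=\tilde O_P(n^{-5/8}).\tag{5}$$

The first bound follows from $m\nu(B)\ge n^{1/4}$. For the second, $T_\nu\rho-\rho$ has mass zero in each bin. If $y\in B$, one of $B\cap[0,y]$ and $B\cap(y,1]$ has $\nu$-mass at most $n^{-1/2}$. Both $\rho$ and $T_\nu\rho$ assign that interval mass $\tilde O_P(n^{-5/8})$.

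We also need a counterpart of PGV's clever covariate that depends only on $Z$. On each cell $C$, set $\tilde e_a=\tilde\mu_a(C)/\tilde\mu(C)$, with $0/0=1$. Let
$$\tilde\Gamma=\tilde\mu(\tilde e\tilde e^T),\qquad \tilde\ell=\tilde\Gamma^{-1}\tilde e.$$
The map $v\mapsto Kvv^T/\sum_av_a$ is Lipschitz on the nonnegative orthant. Summing over cells and using Lemma 1(a) gives $\tilde\Gamma-\bar\mu(e_Je_J^T)=o_P(1)$, so $\tilde\Gamma\to\Gamma$ in probability. Under (C1), it follows that
$$\sup_z|\tilde\ell(z)|=O_P(1),\qquad \tilde\mu_a\tilde\ell_b=1\{a=b\},\qquad \mu_a\tilde\ell_b=1\{a=b\}+\tilde O_P(n^{-3/8}).\tag{6}$$

### 4.3 The initial estimator

Let $\kappa_n$ minimize the pilot risk $\mathbb P_m\int(Y-y)^2\kappa(dy\mid Z)$ over cellwise kernels satisfying
$$\max_a\|\tilde\mu_a\kappa-\tilde F_a\|_{\mathcal F}\le n^{-3/5},\qquad 
\kappa(\cdot\mid z)\ge\frac{\tilde\mu\kappa+\tilde F}{\log n}\ \text{ for all }z.\tag{7}$$
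The constraints define a weakly compact convex set and the objective is continuous, so a measurable minimizer can be chosen whenever the set is nonempty.

The tolerance $n^{-3/5}$ is much smaller than the pilot's sampling error. It ensures that the remaining discrepancy is essentially sampling noise, which (5) can smooth. The second constraint leaves room to correct that noise.

To check feasibility, fix $\eta$ and take $\kappa^\circ$ and $c$ from Theorem 2. Put $\nu^\circ=\bar\mu\kappa^\circ+\tilde F$ and
$$\rho_a^\circ=(\tilde F_a-F_a)-(\tilde\mu_a-\mu_a)\kappa^\circ-c(\tilde F-\bar F),$$
$$\kappa^\dagger=\kappa^\circ+c(\tilde F-\bar F)+\sum_b\tilde\ell_b\,T_{\nu^\circ}\rho_b^\circ.$$
Each $\rho_a^\circ$ is $\nu^\circ$-small. By (5) and (6), with probability tending to one $\kappa^\dagger$ is a kernel and $\kappa^\dagger\ge(c/2)\nu^\circ$.

Since $J_0$ is fixed, $\tilde\mu\kappa^\circ\le2\bar\mu\kappa^\circ$ with probability tending to one, and then also $\tilde\mu\kappa^\dagger\le3\nu^\circ$. This verifies the second constraint. Validity of $\kappa^\circ$ and (6) give
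$$\tilde\mu_a\kappa^\dagger-\tilde F_a\equiv T_{\nu^\circ}\rho_a^\circ-\rho_a^\circ,$$
so (5) verifies the first.

The first two moments of $\kappa^\dagger(\cdot\mid z)$ differ from those of $\kappa^\circ(\cdot\mid z)$ by $o_P(1)$, uniformly in $z$. Hence $MSE(\kappa^\dagger)=MSE(\kappa^\circ)+o_P(1)$. The pilot risk converges to $MSE$ uniformly over cellwise kernels, being a bounded linear combination of at most $3J$ sample means. Since $\eta$ is arbitrary, (7) is feasible with probability tending to one and
$$MSE(\kappa_n)\le MSE_0+o_P(1).\tag{8}$$

## 5. The Targeted Surrogate Retains the Clinical Information for All Estimands at Once

### 5.1 The targeting step

Using the full trial, define
$$\nu=\tilde\mu\kappa_n+\tilde F,\qquad \rho_a=(\hat F_a-\tilde F_a)-\{\hat G_a(\kappa_n)-\tilde\mu_a\kappa_n\},$$
and update once:
$$\kappa_n^\#(\cdot\mid z)=\kappa_n(\cdot\mid z)+\sum_b\tilde\ell_b(z)\,T_\nu\rho_b.\tag{9}$$
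Write $\psi_n^\#$ for the resulting surrogate. If any step is undefined or fails to produce a kernel, use a constant surrogate.

Adding and subtracting $F_a$ and $\mu_a\kappa_n$ shows that $\rho_a$ is $\nu$-small. The update in (9) thus has mass zero and is bounded by $\tilde O_P(n^{-1/8})\nu$, whereas $\kappa_n\ge\nu/\log n$. So (9) is a kernel with probability tending to one, and
$$MSE(\kappa_n^\#)=MSE(\kappa_n)+o_P(1).\tag{10}$$

### 5.2 Validity for new participants and efficiency in the current trial

Smallness gives $\|\rho_a\|_\infty=\tilde O_P(n^{-3/8})$. By (5) and (6),
$$\|\mu_a\kappa_n^\#-\mu_a\kappa_n-\rho_a\|_\infty=\tilde O_P(n^{-5/8}).$$
Substituting the definition of $\rho_a$ and using the first constraint in (7), we obtain, in $\|\cdot\|_{\mathcal F}$,
$$\mu_a\kappa_n^\#-F_a=(\hat F_a-F_a)-\{\hat G_a(\kappa_n)-\mu_a\kappa_n\}+O_P(n^{-3/5}).\tag{11}$$
Lemma 1(b) and (c) now give $\Delta(\kappa_n^\#)=O_P(n^{-1/2})$.

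Next consider the surrogate values of the current participants. The event $\{\psi_\kappa\le y\}$ equals $\{U\le\kappa([0,y]\mid Z)\}$, and (9) moves these thresholds by $\tilde O_P(n^{-3/8})$. The indicator therefore changes by a difference of indicators of two events in $\mathcal E_n$, each of $P^a$-probability $\tilde O_P(n^{-3/8})$. Lemma 1(a) gives
$$\big\|\{\hat G_a(\kappa_n^\#)-\mu_a\kappa_n^\#\}-\{\hat G_a(\kappa_n)-\mu_a\kappa_n\}\big\|_\infty=\tilde O_P(n^{-11/16}).$$
Combining this with (11) yields
$$\|\hat G_a(\kappa_n^\#)-\hat F_a\|_{\mathcal F}=O_P(n^{-3/5}).\tag{12}$$

### 5.3 Removing the auxiliary randomization

Suppose $Z$ has no atoms. Let $R\ge J$ be the first level at which $Z_1,\ldots,Z_n$ occupy different cells of $\mathcal C_R$. Give these cells, and all other cells of $\mathcal C_R$, independent uniform labels. Let $h(z)$ be the label of the cell containing $z$.

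The variables $U_i=h(Z_i)$ are independent uniforms, independent of the data. So (12) holds for the function $z\mapsto\psi_n^\#(z,h(z))$. It remains to check this function's population behavior.

Let $q_r$ be the sum of the squared $P_0$-probabilities of the cells of $\mathcal C_r$, so that $q_r\downarrow0$. At the last level with $q_r>n^{-3/2}$, the number of sample pairs sharing a cell has mean $\binom n2q_r$ and variance at most $\binom n2q_r+n^3q_r^{3/2}$. By Chebyshev's inequality this number is positive with probability tending to one. On that event, $q_R\le n^{-3/2}$.

Let $\tau$ be any of $\mu_a$, $w_0\bar\mu$, or $w_1\bar\mu$. Each is at most $1/\delta$ times the law of $Z$. Conditionally on the data, symmetrization and Doob's inequality give, for $C\in\mathcal C_J$,
$$E\sup_u|\tau(C\cap\{h\le u\})-u\tau(C)|\le4q_R^{1/2}/\delta.$$
Sum over cells. Replacing $U$ by $h(Z)$ then changes each population distribution function, and the mean squared error, by $\tilde O_P(n^{-3/4})$, uniformly over cellwise kernels.

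Together with Theorem 1, Lemma 1(b), (8), and (10)–(12), this proves our main result.

**THEOREM 3:** *Assume (C1) and (C2). The targeted surrogate (9) has the following properties.*

*(i) Simultaneous efficiency. The analysis (4) of the reduced data $\{W_i,A_i,\psi_n^\#(Z_i,U_i)\}$ satisfies*
$$\max_a\sup_{f\in\mathcal F}\big|\hat P^af(\psi_n^\#)-F_af-\mathbb P_nD_{a,f}\big|=o_P(n^{-1/2}).$$

*(ii) Validity for new participants. We have $\Delta(\kappa_n^\#)=O_P(n^{-1/2})$, with expansion (11).*

*(iii) Optimal prediction. We have $MSE(\kappa_n^\#)\to MSE_0$ in probability.*

*If $Z$ has no atoms, all three properties hold for a fitted function of $Z$ alone.*

Part (i) by itself could be achieved by memorizing the observed outcomes. Parts (ii) and (iii) show that the same surrogate also works outside the sample. The construction does not use the constant $\varepsilon$ in (C2).

The proof applies equally to a single arm $a$, with the squared error multiplied by $1\{A=a\}$. For one arm, (C1) is automatic and the constant kernel $F_a$ verifies (C2). If $Z$ includes $A$, we may construct the surrogate one arm at a time and combine the results.

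**COROLLARY 1:** *If $Z$ includes $A$, the arm-by-arm construction has all the properties in Theorem 3 for every $P_0$ and every $\mathcal F$, without (C1) or (C2).*

For $Z=(W,A,S)$ and $\mathcal F_{\rm mean}$, the optimal surrogate is $\psi_0$, and (iii) states that $\psi_n^\#\to\psi_0$ in $L^2$. Part (i) is then PGV's efficiency conclusion, without their Donsker and consistency conditions.

For $\mathcal F_{\rm all}$, (12) holds uniformly over the distribution function. By the functional delta method, the same surrogate is efficient for every Hadamard-differentiable functional of $(F_1,\ldots,F_K)$ (van der Vaart, 1998, Theorem 20.8 and Section 25.7). Examples include relative risks, the Mann–Whitney parameter, and quantile effects at points of positive density.

## 6. Without Strict Dominance No Rate of Convergence Can Be Guaranteed

An estimator can always be tailored to one known distribution, so a converse must range over a family. We use trials that differ only in how the inputs are coded.

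Let $\Sigma$ be the set of measurable maps $\sigma$ from $[0,1)$ to the input space that carry Lebesgue measure to $\bar\mu$. It is nonempty, and complete under the metric ${\rm dist}(\sigma,\sigma')={\rm Leb}(\sigma\ne\sigma')$. Put $\Lambda(do\mid z)=w_0(z)P_0(do\mid Z=z)$, a kernel of mass at most $K$, and define
$$P_\sigma(dv,do)=\Lambda\{do\mid\sigma(v)\}\,dv.$$
In this *recoded trial*, we observe $(V,O)$ and the surrogate's input is $V$. We write $\Delta_\sigma$ for its validity gap.

Here $O\sim P_0$ and $Z=\sigma(V)$, and $V$ has density $e_a\circ\sigma$ in arm $a$. Kernels pass from $Z$ to $V$ by composition, and back by conditional averaging, without changing their diluted output laws. Every recoding therefore has the same function $d(\varepsilon)$. It also preserves (C1).

Suppose (C2) fails. Fix $r_n\to0$ and any estimator sequence $\hat\kappa_n$, possibly randomized and dependent on $P_0$. Assume, for a contradiction, that
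$$\liminf_nP_\sigma\{\Delta_\sigma(\hat\kappa_n)\le r_n\}>0\quad\text{for every }\sigma.$$

*Reduction to a ball.* The sets
$$\Sigma_{N,k}=\big\{\sigma:P_\sigma\{\Delta_\sigma(\hat\kappa_n)\le r_n\}\ge1/k\text{ for all }n\ge N\big\},\qquad N,k\in\mathbb N,$$
cover $\Sigma$. They are closed, because moving $\sigma$ by distance $b$ changes every gap by at most $Kb$ and the sample law by at most $nKb$ in total variation.

By Baire's theorem, some $\Sigma_{N,k}$ contains a closed ball with center $\sigma$ and radius $\varepsilon\in(0,1)$. Since (C2) fails, $d(\varepsilon)>0$. Fix $n\ge N$ with $r_n<d(\varepsilon)/4$.

*A hidden perturbation.* Divide $[0,1)$ into $M$ equal intervals. Select $\lfloor\varepsilon M\rfloor$ of them uniformly, permute those uniformly, and rotate each cyclically by an independent uniform amount. The resulting map $\pi$ preserves Lebesgue measure, and $\sigma\circ\pi$ lies in the ball.

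Let $V_1,\ldots,V_{n+2}$ be independent uniforms. As $M\to\infty$, the joint law of the pairs $(V_i,\pi V_i)$ converges in total variation to that of independent pairs $(V_i,V_i')$. In the limit, $V_i'=V_i$ with probability $1-\varepsilon$, and otherwise $V_i'$ is a fresh uniform. Indeed, a fixed number of draws without replacement converges to draws with replacement, and the rotations randomize positions within intervals.

*The estimator faces diluted inputs.* Put $e_a^\varepsilon(v)=(1-\varepsilon)e_a(\sigma v)+\varepsilon$. By the definition of $d(\varepsilon)$, for every sample there are an arm $\hat a$ and $\hat f\in\mathcal F$ with
$$\Big|\int\hat u(v)e_{\hat a}^\varepsilon(v)\,dv-F_{\hat a}\hat f\Big|>d(\varepsilon)/2,\qquad \hat u(v)=\int\hat f(y)\hat\kappa_n(dy\mid v).$$
They can be chosen measurably, since $\mathcal F$ has a countable uniformly dense subset. Define
$$\zeta_a(v,v')=e_a(\sigma v')-e_a^\varepsilon(v),\qquad X_a=\int\hat u(v)\zeta_a(v,\pi v)\,dv.$$
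Then $\Delta_{\sigma\circ\pi}(\hat\kappa_n)\le r_n$ implies $\max_a|X_a|>d(\varepsilon)/4$.

Draw $\pi$, and then draw the sample from $P_{\sigma\circ\pi}$. Expanding the square gives
$$EX_a^2=E\left[\prod_{j=n+1}^{n+2}\zeta_a(V_j,\pi V_j)\int\hat u(V_{n+1})\hat u(V_{n+2})\prod_{i=1}^n\Lambda(do_i\mid\sigma\pi V_i)\right],$$
where $\hat u$ is computed from $(V_i,o_i)_{i\le n}$.

The bracket is a bounded function of the $n+2$ pairs that does not depend on $M$. Under their limiting law its expectation is zero, since $E\{\zeta_a(V,V')\mid V\}=0$. Thus $EX_a^2\to0$ as $M\to\infty$.

The probability of $\Delta_{\sigma\circ\pi}(\hat\kappa_n)\le r_n$, averaged over $\pi$, consequently tends to zero. But it is at least $1/k$ for every $\pi$. This is the required contradiction.

Consistency does remain possible when $d(0)=0$. Minimize $\max_a\|\tilde\mu_a\kappa-\tilde F_a\|_{\mathcal F}$ over all cellwise kernels. By Lemma 1(a), this criterion converges uniformly to $\Delta(\kappa)$. The cell average of a valid kernel has gap at most $\bar\mu|e_J-e|\to0$, so the minimizer's gap tends to zero in probability. We collect these conclusions with Theorem 3.

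**THEOREM 4:** *Assume (C1). Exactly one of the following holds.*

*(a) Strict dominance holds. The estimator (9) then has all the properties in Theorem 3 under every recoding.*

*(b) We have $d(0)=0$, but strict dominance fails. Some estimator has gap $o_P(1)$ under every recoding. However, for every estimator sequence and every $r_n\to0$, there is a fixed recoding $\sigma$ with*
$$\limsup_nP_\sigma\{\Delta_\sigma(\hat\kappa_n)>r_n\}=1.$$

*(c) We have $d(0)>0$. Every surrogate then has gap at least $d(0)$.*

There are thus no intermediate guarantees. If any rate is achievable under all codings of the inputs, then the root-$n$ rate is achievable, together with efficiency and optimal prediction.

## 7. Discussion

The results strengthen PGV's theorem for randomized trials in three ways. One surrogate serves the whole outcome distribution. No condition is placed on a regression estimator. The surrogate can be blind to treatment, under a condition that is both necessary and sufficient in the sense of Theorem 4.

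Matching more than the mean also matters for standard errors. In a trial without baseline covariates, a Wald interval computed from conditional-mean surrogate values omits the residual variance of $Y$. If $\mathcal F$ contains $y$ and $y^2$, (12) shows that the usual estimate and standard error computed from $\psi_n^\#$ agree asymptotically with the clinical ones. With covariate adjustment, the variance should still be estimated from the clinical influence curve, since we match laws within arms and not within levels of $W$.

Several limitations remain. We assume known randomization probabilities, whereas PGV also allow estimated ones under a product-rate condition. Our limits are pointwise in $P_0$, and the tuning sequences were chosen for the proofs. For $\mathcal F_{\rm all}$, strict dominance forces $F_a\ge\varepsilon\bar F$. Blind surrogates for outcomes with unbounded likelihood ratios therefore need a smaller class $\mathcal F$, or structural assumptions that exclude arbitrary recoding.

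Finally, the root-$n$ gap extends by linearity to any new setting whose joint law of $(Z,Y)$ is a mixture of those of the studied arms. Use with an unrelated treatment still requires transportability assumptions.

## Appendix: Proof of Lemma 1

*Part (a).* Enlarge $\mathcal E_n$ by including intersections with a stratum. Discretizing interval endpoints at quantiles covers this class by $n^{O(\log n)}$ brackets of $P^a$-mass at most $1/n$. The variable $H_a1_E$ is bounded by $1/\delta$ and has variance at most $P^aE/\delta$. Bernstein's inequality and a union bound over the brackets give, uniformly in $E$ and for $N=m,n$,
$$|\mathbb P_N(H_a1_E)-P^aE|\le\tilde O_P(1)\{(P^aE/N)^{1/2}+1/N\}.\tag{13}$$
The same bound holds for the unweighted stratum frequencies. Dividing by $\mathbb P_mH_a=1+O_P(m^{-1/2})$ proves the claim for $\tilde P^a$.

For a stratum $D$, put $x_D=\mathbb P_n(H_a1_D)$ and $b_D=\mathbb P_n\{(H_a-1)1_D\}$. Let $\hat Q_D$ be its ratio in (4) for $h=1_E$, and let $Q_D=P^a(E\mid D)$. Then
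$$\hat P^aE=\mathbb P_n(H_a1_E)-\sum_Db_D\hat Q_D,$$
and (13) gives
$$|b_D|+x_D|\hat Q_D-Q_D|\le\tilde O_P(1)\{(x_D/n)^{1/2}+1/n\}.$$
Since $x_D^{1/2}\hat Q_D\le\{\mathbb P_n(H_a1_E)\}^{1/2}$ and there are at most $J$ strata, the claim for $\hat P^a$ follows.

Considering $x_D\le1/n$ and $x_D>1/n$ separately also shows that $b_D(\hat Q_D-Q_D)=\tilde O_P(1/n)$. With $D(W)$ the stratum containing $W$, we obtain, uniformly over $E\in\mathcal E_n$,
$$\hat P^aE-P^aE=(\mathbb P_n-P_0)\big[H_a1_E-(H_a-1)P^a\{E\mid D(W)\}\big]+\tilde O_P(1/n).\tag{14}$$

*Part (b).* We use the following consequence of the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.36). For uniformly bounded classes with a common polynomial bound on their $L^2$ bracketing numbers, the expected supremum of $|\mathbb P_n-P_0|$ is $O(n^{-1/2})$. It is $o(n^{-1/2})$ if their $L^2$ radii tend to zero.

A bounded family that is monotone in a real index has $O(\eta^{-2})$ brackets of $L^2$ size $\eta$. For $E=\{Y\le y\}$, the functions in (14) are sums and differences of three such families. This gives the first assertion.

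The family $P^a(Y\le y\mid W)$ is totally bounded in $L^2$. Its stratum averages therefore converge to it in $L^2$, uniformly in $y$. Replacing $D(W)$ by $W$ in (14) costs $o_P(n^{-1/2})$. Integration by parts gives the expansion uniformly over $\mathcal F$.

*Part (c).* Use (14) with $E=\{\psi_\kappa\le y\}$. By (13) and the bound for stratum frequencies, the pilot observations contribute $(m/n)\tilde O_P(m^{-1/2})=o_P(n^{-1/2})$, uniformly in $y$. Conditionally on the pilot, the other observations are independent and the functions again come from three bounded monotone families. Their contribution is $O_P(n^{-1/2})$. ∎
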